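\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Hierarchical Solver with Guaranteed Convergence and Linear Cost for Locally Splittable Finite Element Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical solvers become more robust when they preserve a few low-frequency vectors. However, their linear cost rests on an assumption about the ranks met during the computation, and for Maxwell's equations or nearly incompressible elasticity the dimension of the near-kernel is proportional to the number $n$ of unknowns. We construct a deterministic hierarchical solver for symmetric positive definite matrices given as sums of local semidefinite element matrices, with quasi-uniform coordinates in a fixed dimension. For every such matrix, the preconditioned condition number is at most $4/3$. Suppose in addition that, at each length scale, vectors can be split stably into local pieces, subject to a bounded number of linear conditions per piece. Then setup, storage and application all cost $\mathcal{O}(n)$ in exact arithmetic, with no dependence on the condition number. The solver is told neither the splittings nor the near-kernel. We verify the hypothesis for model diffusion, definite Maxwell and elasticity problems, uniformly in their singular parameters. The constants are large, and the results are theoretical.
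\end{abstract}

\section{Introduction}

Many discretized partial differential equations (PDEs) lead to a sparse system
\begin{equation}\label{eq:Axb}
Ax=b
\end{equation}
with $A\in\R^{n\times n}$ symmetric positive definite (SPD). One would like a single solver that runs in $\mathcal{O}(n)$ time, whatever the condition number $\kappa(A)$, without knowing which equation produced the matrix. The operation count of nested dissection does not depend on $\kappa(A)$, but it grows like $n^{3/2}$ in 2D and $n^2$ in 3D.

Multigrid attains linear cost when its components are designed for the equation at hand. The design is delicate when the near-kernel is large. For Maxwell's equations it contains all discrete gradients, and for nearly incompressible elasticity all discretely divergence-free fields. Robust methods for these problems \cite{Hiptmair,AFW,HX,Sch99} use a mesh hierarchy or auxiliary spaces that reflect this structure.

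Low-rank compression offers a more algebraic route. Examples are the hierarchical interpolative factorization \cite{HoYing}, LoRaSp \cite{PCD} and sparsified nested dissection \cite{spaND}. The complexity estimates in these papers assume a bound on the ranks produced by the algorithm. For LoRaSp, the ranks have to grow by a factor smaller than $2^{1/3}$ when the size of a cluster doubles. For uniformly elliptic problems, the exact inverse is known to be compressible \cite{FMP}, and an approximate Cholesky factorization with accuracy $\epsilon$ can provably be computed in $\mathcal{O}(n\log^{2d}(n/\epsilon))$ operations in dimension $d$ \cite{SSO}.

A truncation error that is small compared with $\|A\|$ can still be large on low-frequency vectors. Bebendorf, Bollh\"ofer and Bratsch \cite{BBB} obtained spectrally equivalent $\mathcal H$-matrix preconditioners for second order elliptic problems by preserving test vectors. Yang, Pouransari and Darve \cite{YPD} brought this idea to LoRaSp. Their solver, called GC, preserves the constant vector or the lowest eigenvector, and its iteration counts on Poisson problems are nearly constant. Klockiewicz and Darve \cite{KD} extended the approach to piecewise polynomials. As observed in \cite{YPD}, their convergence bound calls for high accuracy on all eigenvectors below a fixed threshold, and the number of these is proportional to $n$. This raises the question addressed here. Can a hierarchical solver find by itself everything that must be preserved, even when the near-kernel is large, and still have provably linear cost?

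The closest results concern spectral coarse spaces. Spectral AMGe \cite{AMGe} and GenEO \cite{GenEO} select vectors by local eigenvalue problems built from element matrices. There are multilevel versions \cite{Willems,AGJT,BSSS}, including the recent black-box methods \cite{SAWT,KSW}. For the first coarse level, the number of vectors needed can be estimated from the PDE \cite{BL}, also for Maxwell's equations \cite{Ma}. On later levels the eigenvalue problems involve a computed matrix, to which these estimates do not apply. We are not aware of a theorem that bounds the total cost of such a method by $\mathcal{O}(n)$ from a hypothesis on the original matrix alone and that covers large near-kernels.

In this paper we prove such a theorem for a new hierarchical solver. The difficulty is that a coarse vector need not split stably into local coarse vectors, even if every fine vector splits stably. We therefore store one more matrix on each level. It is the round trip $\Gamma=RP$, which prolongs a coarse vector to the original unknowns and restricts it again. In place of the identity, we split a fixed power of $\Gamma$ into local pieces. Every splitting of the original problem then supplies a competitor in a local energy minimization on the coarse level, and this bounds the ranks. Relaxation damps the error caused by the power of $\Gamma$, so that the constants do not grow from level to level.

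Our results are as follows. All of them assume that local element matrices and quasi-uniform coordinates are given, as specified in ({\bf A1}).
\begin{enumerate}
\item The solver $A_\cH^{-1}$ satisfies $\frac34A^{-1}\preceq A_\cH^{-1}\preceq A^{-1}$, with no further assumption (Theorem \ref{thm:conv}).
\item If $A$ has the local splitting property ({\bf A2}), then setup, storage and application cost $\mathcal{O}(n)$ in exact arithmetic (Theorem \ref{thm:cost}). The bound contains neither $\kappa(A)$ nor any logarithm of $n$. The algorithm has no problem-dependent parameter.
\item Property ({\bf A2}) holds for three finite element model problems (Theorem \ref{thm:pde}). They are diffusion with arbitrary jumps between a fixed number of convex subdomains, the definite Maxwell problem with natural boundary conditions and an arbitrarily small mass term, and elasticity on a convex domain arbitrarily close to the Stokes limit.
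\end{enumerate}
The solver is not LoRaSp, and we prove nothing about the ranks of LoRaSp or GC. It is an approximate inverse, applied in one sweep up and down the cluster tree. Like AMGe, it needs the element matrices and not only their sum.

Section \ref{sec:sparse} states the assumptions, and Section \ref{sec:solver} describes the solver. Section \ref{sec:error} estimates the error made on one level, and Section \ref{sec:conv} proves convergence. Section \ref{sec:cost} bounds the ranks and the cost. Section \ref{sec:pde} treats the model problems. The appendix lists the algorithms.

\section{Sparse linear systems}\label{sec:sparse}

The dimension $d$ is fixed, and distances in $\R^d$ are measured in the maximum norm. We write $B(q,\delta)$ for a closed ball and $S^{+b}$ for the set of points at distance at most $b$ from $S$. A \emph{cube of side $h$} is a set $h(z+[0,1)^d)$ with $z\in\Z^d$. Until Section \ref{sec:pde}, the letter $C$ denotes constants that depend only on $d$.

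\subsection{Element representation of a sparse matrix}

\begin{itemize}
\item[({\bf A1})] The SPD matrix $A$ is given as $A=\sum_eA_e$, where the element matrices $A_e$ are symmetric positive semidefinite. Every unknown and every element has a given position in $[0,N)^d$, $N\ge1$. The matrix $A_e$ involves only unknowns within distance $1$ of $e$. For a constant $\nu\geq 1$, every unit cube contains at most $\nu$ unknowns and $\nu$ elements, and $N^d\le\nu n$.
\end{itemize}
The input is listed by unit cubes. The energy of $x$ on a set $S\subset\R^d$ and its total energy are
\[
\|x\|_S^2=\sum_{e\in S}x^TA_ex,\qquad \|x\|_A^2=x^TAx .
\]
We also write $\|\cdot\|_A$ for the induced operator norm. The \emph{support} of a vector is the set of positions of its nonzero entries. A matrix has \emph{reach} $w$ if its nonzero entries connect only positions at distance at most $w$. Reaches add under multiplication.

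\subsection{Local splittings}

The second assumption is used only to bound the cost. We call $A$ \emph{locally splittable} if it holds.
\begin{itemize}
\item[({\bf A2})] For every power of two $\delta$ with $1\le\delta<N$, there is a finite set of \emph{centers} $q\in\R^d$, at most $\nu$ in any cube of side $\delta$, and there are subspaces $X_q\subset\R^n$ of codimension at most $\rho(\delta)$, such that every $x\in\R^n$ has a splitting $x=\sum_qx_q$ with the following properties:
\begin{itemize}
\item[(i)] $x_q$ is supported in $B(q,\delta)$;
\item[(ii)] $x_q=0$ if $x$ vanishes on $B(q,\delta)$;
\item[(iii)] $\|x_q\|_A\le\Lambda(\delta)\|x\|_{B(q,\delta)}$ if $x\in X_q$.
\end{itemize}
Here $\Lambda(\delta)=c_0(1+\log\delta)^{c_0}$ and $\rho(\delta)=c_0\delta^\gamma$, with constants $c_0\ge1$ and $0\le\gamma<d/3$.
\end{itemize}
In our examples, bounds independent of $\delta$ hold in place of $\Lambda(\delta)$ and $\rho(\delta)$. The limit $\gamma<d/3$ corresponds to the factor $2^{1/3}$ of LoRaSp, but it now constrains the input and not the computed ranks.

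Assumption ({\bf A2}) is a local form of the stable decomposition in two-level overlapping Schwarz theory \cite{TW}. For the Poisson equation, $x_q$ is the product of $x$ with a cutoff function, $X_q$ consists of the vectors with mean zero near $q$, and (iii) follows from the Poincar\'e inequality. In general, $x_q$ need not be a multiple of $x$ or even depend linearly on $x$. No relation between different scales is required.

\section{Hierarchical solver}\label{sec:solver}

\subsection{Clusters and levels}

Let $J=2^d$. Let $k_0\ge J$ be a power of two that depends only on $d$ and is fixed in Section \ref{sec:conv}. Define
\begin{equation}\label{eq:par}
\theta_l=2^l,\qquad k_l=16^lk_0,\qquad H_0=1,\qquad h_l=8JH_l,\qquad H_{l+1}=8k_lh_l .
\end{equation}
The \emph{clusters} of level $l$ are the cubes of side $H_l$. Level $0$ is the leaf level, and the top level $L$ is the first with $H_L\ge N$.

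Each level has its own unknowns, with positions in $\R^d$. Let $Y_l$ be the space of vectors on level $l$, and let $Y_l(S)$ consist of those supported in $S$. Level $l$ is linked to the original unknowns by matrices
\[
P_l:Y_l\to\R^n,\qquad R_l:\R^n\to Y_l,\qquad\text{both of reach }H_l .
\]
We start with $Y_0=\R^n$ and $P_0=R_0=I$. The matrices $P_l$ and $R_l$ are never formed. The solver stores only
\begin{equation}\label{eq:data}
K_s=P_l^T\Big(\sum_{e\in s}A_e\Big)P_l\quad\text{for each cluster $s$ of level $l$},\qquad \Gamma_l=R_lP_l .
\end{equation}
The coarse matrix $A_l=\sum_sK_s=P_l^TAP_l$ may be singular, and we write $\dagger$ for the pseudoinverse. We will often use the following fact: if $y\in Y_l(S)$, then $P_ly$ is supported in $S^{+H_l}$ and has energy only on elements in $S^{+2H_l}$.

\subsection{Setup}

We describe the passage from level $l<L$ to level $l+1$. We omit the index $l$, except in $A_l$. The letter $Q$ denotes a cube of side $h$. There are three steps.

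\subsubsection*{Elimination}

Give the cubes $Q$ the colors $1,\dots,J$ according to the parities of their integer coordinates. Distinct cubes of one color are at distance at least $h$. Let $D_j$ be the union of the cubes with colors at most $j$, and let
\[
b_j=4(J-j)H,\qquad 0\le j\le J .
\]
Thus $D_0=\emptyset$, $D_J=\R^d$ and $b_0=h/2$. For $Q$ of color $j$, we call $Q^{+b_j}$ its \emph{core} and $Q^{+b_{j-1}}\setminus D_j^{+b_j}$ its \emph{collar}.

Given $y\in Y$, put $y^{(0)}=y$ and treat the colors in order. For $Q$ of color $j$, let $v_Q$ minimize $\|Pv\|_A$ among all $v\in Y$ that equal $\Gamma y^{(j-1)}$ on the core and vanish outside the core and the collar. With subscripts ``c'' for the core and ``o'' for the collar, we take the minimizer given by block elimination,
\begin{equation}\label{eq:vQ}
(v_Q)_c=(\Gamma y^{(j-1)})_c,\qquad (v_Q)_o=-(A_l)_{oo}^\dagger(A_l)_{oc}(v_Q)_c .
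\end{equation}
Then define the remainder and the local pieces by
\begin{equation}\label{eq:rem}
y^{(j)}=\Gamma y^{(j-1)}-\sum_{Q\text{ of color }j}v_Q,\qquad T_Qy=\Gamma^{J-j}v_Q .
\end{equation}
All these vectors depend linearly on $y$.

\begin{lemma}\label{lm:elim}
The vector $y^{(j)}$ vanishes on $D_j^{+b_j}$, and $\sum_QT_Q=\Gamma^J$. The vector $T_Qy$ lies in $Y(Q^{+h})$ and depends only on the entries of $y$ in $Q^{+2Jh}$.
\end{lemma}

\begin{proof}
The matrix $\Gamma$ has reach $2H$. By induction, $\Gamma y^{(j-1)}$ therefore vanishes on $D_{j-1}^{+b_j}$. The cores of color $j$ are disjoint, and no collar of color $j$ meets $D_j^{+b_j}$. Hence $y^{(j)}$ is zero on these cores, and it equals $\Gamma y^{(j-1)}=0$ on the rest of $D_j^{+b_j}$. In particular $y^{(J)}=0$, and unrolling \eqref{eq:rem} gives $\Gamma^Jy=\sum_QT_Qy$.

The vector $v_Q$ is supported in $Q^{+b_0}$ and depends only on the entries of $y^{(j-1)}$ in that set, whose diameter is $2h$. So each map $y^{(j-1)}\mapsto y^{(j)}$ has reach $2h$, which gives the claim on dependence. The claim on the support follows from $b_0+2JH\le h$.
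\end{proof}

\subsubsection*{Compression}

Let $\hat Q$ be the union of the cubes of side $h$ at distance at most $3Jh$ from $Q$. It contains $Q^{+3Jh}$ and is a union of clusters. Consider the semidefinite quadratic forms
\[
f_Q(y)=\|PT_Qy\|_A^2,\qquad g_Q(y)=\|Py\|_{\hat Q}^2 .
\]
Both can be computed from \eqref{eq:data}. Like $T_Q$, they depend only on the entries of $y$ in $Q^{+4Jh}$, so we work in $Y(Q^{+4Jh})$.

Let $\cG_Q$ be a subspace of largest dimension on which $f_Q\le\theta^2g_Q$. To find one, write $f_Q-\theta^2g_Q$ as a weighted sum of squares of independent linear forms, and set the forms with positive weights to zero. Its codimension is the number of generalized eigenvalues above $\theta^2$, which is the selection rule of \cite{AMGe,GenEO}.

Let $Z_Qy$ be the minimizer of $g_Q(y-z)$ over $z\in\cG_Q$ that is nearest to $y$ in the Euclidean norm. Then $Z_Q$ is a linear projection onto $\cG_Q$, and $g_Q(Z_Qy)\le g_Q(y)$. Put $F_Q=T_QZ_Q$, and take a rank factorization $T_Q(I-Z_Q)=U_QW_Q$. Its rank $r_Q$ is at most the codimension of $\cG_Q$. We obtain
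\begin{equation}\label{eq:compress}
T_Q=U_QW_Q+F_Q,\qquad \|PF_Qy\|_A\le\theta\|Py\|_{\hat Q}\quad\text{for all }y\in Y .
\end{equation}
The columns of $U_Q$ and $F_Q$ lie in $Y(Q^{+h})$.

Inequality \eqref{eq:compress} takes the place of the preservation conditions in \cite{YPD}. The part $F_Q$ that is left out has no effect on any vector without energy near $Q$, however many such vectors there are.

The cube $Q$ contributes $r_Q$ unknowns to level $l+1$, placed at its lowest corner $c_Q$. Let $U$ collect the blocks $U_Q$ side by side, and let $W$ stack the blocks $W_Q$. Then
\begin{equation}\label{eq:split}
\Gamma^J=UW+\sum_QF_Q .
\end{equation}

\subsubsection*{Relaxation}

Let $I_Q$ be the inclusion of $Y(Q^{+h})$ in $Y$. With $\omega=4^d$, define
\begin{equation}\label{eq:relax}
M=\frac1\omega\sum_QI_Q(I_Q^TA_lI_Q)^\dagger I_Q^T,\qquad V=(I-MA_l)^kU .
\end{equation}
Thus $V$ is obtained by relaxing the columns of $U$, as in smoothed aggregation \cite{VMB}. The next level is defined by $P_{l+1}=PV$ and $R_{l+1}=WR$. Its data are
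\begin{equation}\label{eq:next}
K_{s'}=V^T\Big(\sum_{s\subset s'}K_s\Big)V,\qquad\Gamma_{l+1}=W\Gamma V,
\end{equation}
where $s'$ runs over the clusters of level $l+1$.

The matrices $MA_l$, $U$ and $W$ have reach $4h$, $2h$ and $(4J+1)h$, respectively. So $P_{l+1}$ has reach $(4k+3)h$ and $R_{l+1}$ has reach $(4J+2)h$. Both numbers are at most $H_{l+1}=8kh$, as required.

\subsection{Solve}

To treat a right hand side on level $l<L$, we perform $k_l$ relaxation steps with $M_l$, starting from zero. We restrict the residual with $V_l^T$, solve recursively on level $l+1$, and prolong the result with $V_l$. Then we perform $k_l$ more relaxation steps. On level $L$ we apply $A_L^\dagger$. On level $0$ this defines a linear map, denoted by $A_\cH^{-1}$; see Algorithm \ref{alg:solve}.

We now express this map in the original unknowns. Let $\cP_Q$ be the $A$-orthogonal projection onto $\cV_Q=P_lY_l(Q^{+h})\subset\R^n$. Define
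\[
S_l=P_lM_lP_l^TA=\frac1\omega\sum_Q\cP_Q,\qquad E_l=(I-S_l)^{k_l}\qquad(l<L),
\]
and let $I-E_L$ be the $A$-orthogonal projection onto $P_LY_L$. If $x$ is the current approximate solution, the residual on level $l$ is $P_l^T(b-Ax)$. A relaxation step on that level therefore multiplies the error by $I-S_l$. Consequently,
\begin{equation}\label{eq:cycle}
I-A_\cH^{-1}A=E_0\cdots E_{L-1}E_LE_{L-1}\cdots E_0 .
\end{equation}
Since $(I-S_l)P_l=P_l(I-M_lA_l)$, we also have $P_{l+1}=E_lP_lU_l$.

\section{Error estimate}\label{sec:error}

The analysis follows the operators
\[
\Pi_l=P_lR_l:\R^n\to\R^n,
\]
which in general are not projections. In this section we show that $\Pi_{l+1}$ is close to $E_l\Pi_l$. We fix $l<L$ and again omit it. For $z\in PY$, define
\[
\tn{z}^2=\min\Big\{\sum_Q\|z_Q\|_A^2:\ z=\sum_Qz_Q,\ z_Q\in\cV_Q\Big\}.
\]
The next lemma collects standard properties of damped Schwarz relaxation.

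\begin{lemma}\label{lm:relax}
The operator $E$ is self-adjoint in the $A$-inner product, and $\|E\|_A\le1$. For $z\in PY$ and $u\in\R^n$,
\[
\|z\|_A\le\sqrt\omega\,\tn{z},\qquad\|Ez\|_A\le\sqrt{\omega/k}\,\tn{z},\qquad\tn{(I-E)u}\le\sqrt k\,\|u\|_A .
\]
\end{lemma}

\begin{proof}
Vectors in $\cV_Q$ have energy only in $Q^{+(h+2H)}$. This set has side less than $4h$, so each element lies in at most $\omega$ such sets. The first inequality follows by Cauchy--Schwarz on each element. Applying it to $\sum_Q\cP_Qu$ gives
\[
\sum_Q\|\cP_Qu\|_A^2=\Big(\sum_Q\cP_Qu,u\Big)_A\le\Big(\omega\sum_Q\|\cP_Qu\|_A^2\Big)^{1/2}\|u\|_A .
\]
So the self-adjoint operator $S$ has spectrum in $[0,1]$, and $\|E\|_A\le1$.

For an optimal splitting of $z$,
\[
(Ez,u)_A=\sum_Q(z_Q,\cP_QEu)_A\le\tn{z}\,\big(\omega(SEu,Eu)_A\big)^{1/2}.
\]
The second inequality follows because $\lambda(1-\lambda)^{2k}\le1/k$ on $[0,1]$.

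Finally, let $p(\lambda)=(1-(1-\lambda)^k)/\lambda$. Then $(I-E)u=\sum_Q\omega^{-1}\cP_Qp(S)u$, so that
\[
\tn{(I-E)u}^2\le\omega^{-1}(Sp(S)u,p(S)u)_A .
\]
The third inequality follows from $\lambda p(\lambda)\le1$ and $0\le p(\lambda)\le k$.
\end{proof}

We will show in Section \ref{sec:conv} that every level has the following property.
\begin{itemize}
\item[({\bf P}$_l$)] $\|\Pi_l\|_A\le2$. Moreover, for every $x\in\R^n$ there are vectors $z_a\in\R^n$, indexed by $a\in H_l\Z^d$ and supported in $B(a,2H_l)$, with
\[
(I-\Pi_l)x=\sum_az_a,\qquad\Big(\sum_a\|z_a\|_A^2\Big)^{1/2}\le4\|x\|_A .
\]
\end{itemize}
Assume ({\bf P}$_l$) for now. Given $x$, let $z=\Pi x-PUWRx$. Since $\Pi_{l+1}=EPUWR$,
\begin{equation}\label{eq:Pinext}
\Pi_{l+1}x=E(\Pi x-z).
\end{equation}
By \eqref{eq:split} and $P\Gamma^JR=\Pi^{J+1}$,
\[
z=\Pi(I-\Pi)u+\sum_QPF_QRx,\qquad u=(I+\Pi+\dots+\Pi^{J-1})x .
\]
We estimate the two terms in the norm $\tn{\cdot}$.

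For the first term, we have $\|u\|_A\le2^J\|x\|_A$. Write $(I-\Pi)u=\sum_az_a$ as in ({\bf P}$_l$). If $a\in Q$, then $Rz_a$ is supported in $B(a,3H)\subset Q^{+h}$, and so $\Pi z_a\in\cV_Q$. Each $Q$ contains $(8J)^d$ points $a$. Therefore
\[
\tn{\Pi(I-\Pi)u}^2\le(8J)^d\sum_a\|\Pi z_a\|_A^2\le C\|x\|_A^2 .
\]
For the second term, we have $PF_QRx\in\cV_Q$, and every element lies in at most $C$ of the sets $\hat Q$. By \eqref{eq:compress},
\[
\sum_Q\|PF_QRx\|_A^2\le\theta^2\sum_Q\|\Pi x\|_{\hat Q}^2\le C\theta^2\|x\|_A^2 .
\]
Together these give
\begin{equation}\label{eq:z}
\tn{z}\le C\theta\|x\|_A .
\end{equation}
Combining \eqref{eq:Pinext}, \eqref{eq:z} and Lemma \ref{lm:relax}, we obtain the error made on one level.

\begin{theorem}\label{thm:error}
Assume ({\bf A1}), and let $l<L$ be a level on which ({\bf P}$_l$) holds. Then
\[
\|\Pi_{l+1}-E_l\Pi_l\|_A\le C_1\theta_l/\sqrt{k_l},
\]
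where $C_1$ depends only on $d$, and not on $k_0$.
\end{theorem}

\section{Convergence analysis}\label{sec:conv}

To pass from ({\bf P}$_l$) to ({\bf P}$_{l+1}$), we merge small pieces into larger ones with slowly varying weights. This is the usual partition of unity argument, applied to the pieces and not to the entries of a vector.

\begin{lemma}\label{lm:merge}
Let $w=\sum_Qw_Q$, where $Q$ runs over the cubes of side $h=h_l$ and $w_Q\in\R^n$ is supported in $Q^{+2h}$. Then $w=\sum_aw'_a$, where $a\in H_{l+1}\Z^d$, the vector $w_a'$ is supported in $B(a,2H_{l+1})$, and
\[
\Big(\sum_a\|w_a'\|_A^2\Big)^{1/2}\le\|w\|_A+\frac C{k_l}\Big(\sum_Q\|w_Q\|_A^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\chi_a$ be the multilinear hat functions of the lattice $H_{l+1}\Z^d$, and put $w'_a=\sum_Q\chi_a(c_Q)w_Q$. These vectors sum to $w$, and $w_a'$ is supported in $B(a,H_{l+1}+3h)$. For an element $e$ at position $\xi$, write
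\[
w_a'=\chi_a(\xi)w+\sum_Q\big(\chi_a(c_Q)-\chi_a(\xi)\big)w_Q .
\]
Only the cubes with $|c_Q-\xi|\le4h$ contribute to the energy on $e$, and there are at most $C$ of them. For such a cube, $|\chi_a(c_Q)-\chi_a(\xi)|\le4dh/H_{l+1}\le C/k_l$, and this difference is nonzero for at most $C$ points $a$. Now take the energy seminorm on $e$, apply the triangle inequality in $\ell^2$ over all pairs $(a,e)$, and use $\sum_a\chi_a^2\le1$.
\end{proof}

We prove by induction that, for $0\le l\le L$, property ({\bf P}$_l$) holds and
\begin{equation}\label{eq:ind}
\|\Pi_l-E_{l-1}\cdots E_0\|_A\le\tfrac12-2^{-l-1}.
\end{equation}
Both statements are trivial for $l=0$, because $\Pi_0=I$. Suppose they hold for some $l<L$. By \eqref{eq:par}, we have $\theta_l/\sqrt{k_l}=2^{-l}/\sqrt{k_0}$. If $\sqrt{k_0}\ge4C_1$, Theorem \ref{thm:error} and $\|E_l\|_A\le1$ give
\[
\|\Pi_{l+1}-E_l\cdots E_0\|_A\le2^{-l-2}+\tfrac12-2^{-l-1}=\tfrac12-2^{-l-2}.
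\]
This is \eqref{eq:ind} for $l+1$, and it implies $\|\Pi_{l+1}\|_A\le2$.

It remains to split $w=(I-\Pi_{l+1})x$. We have $\|w\|_A\le3\|x\|_A$, and \eqref{eq:Pinext} gives
\[
w=(I-\Pi_l)x+z+(I-E_l)(\Pi_lx-z).
\]
Split the first term by ({\bf P}$_l$), and group its pieces according to the cube $Q$ that contains $a$. Split the second term by \eqref{eq:z}. Split the third by Lemma \ref{lm:relax}, using $\|\Pi_lx-z\|_A\le C\theta_l\|x\|_A$. The result is $w=\sum_Qw_Q$, with $w_Q$ supported in $Q^{+2h}$ and
\[
\Big(\sum_Q\|w_Q\|_A^2\Big)^{1/2}\le C\theta_l\sqrt{k_l}\,\|x\|_A .
\]
By Lemma \ref{lm:merge},
\[
\Big(\sum_a\|w'_a\|_A^2\Big)^{1/2}\le\big(3+C_2\theta_l/\sqrt{k_l}\big)\|x\|_A,
\]
where $C_2$ depends only on $d$, and not on $k_0$. We now fix $k_0$ so that $\sqrt{k_0}\ge\max(4C_1,C_2)$. Then ({\bf P}$_{l+1}$) holds, and the induction is complete.

On the top level, $E_L\Pi_L=0$. Hence \eqref{eq:ind} shows that $\mathcal E=E_L\cdots E_0$ satisfies $\|\mathcal E\|_A\le1/2$. Since $E_L^2=E_L$, the right hand side of \eqref{eq:cycle} is $\mathcal E^*\mathcal E$, with the adjoint taken in the $A$-inner product. It is self-adjoint with spectrum in $[0,1/4]$. We have proved the following theorem.

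\begin{theorem}\label{thm:conv}
For every matrix satisfying ({\bf A1}), the operator $A_\cH^{-1}$ is symmetric and
\[
\tfrac34A^{-1}\preceq A_\cH^{-1}\preceq A^{-1}.
\]
In particular, the ratio of the extreme eigenvalues of $A_\cH^{-1}A$ is at most $4/3$. Each step of the iteration $x\leftarrow x+A_\cH^{-1}(b-Ax)$ divides the energy norm of the error by at least $4$.
\end{theorem}

\section{Ranks and computational complexity}\label{sec:cost}

We now use ({\bf A2}). The main point is that the rank on any level is controlled directly by the original matrix. It does not depend on the ranks of the earlier levels.

\begin{lemma}\label{lm:rank}
Assume ({\bf A1}) and ({\bf A2}). There is a constant $C_3$, depending only on $d$, such that on every level $l<L$ with $\theta_l\ge(C_3\nu\Lambda(H_l))^J$ we have
\[
r_Q\le C_3\nu\rho(H_l)\qquad\text{for all }Q .
\]
\end{lemma}

\begin{proof}
We omit $l$ and apply ({\bf A2}) with $\delta=H$. For a vector $x$ with splitting $\sum_qx_q$ and a set $S$, write $x^S=\sum_{q\in S}x_q$. A set of diameter at most $Ch$ contains at most $C\nu$ centers. For such a set, $\|\Pi\|_A\le2$ and (iii) give
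\begin{equation}\label{eq:cut}
\|\Pi x^S\|_A\le C\nu\Lambda\|x\|_{S^{+H}}\qquad\text{if }x\in X_q\text{ for all }q\in S .
\end{equation}

Fix $Q$. For $y\in Y$ let $x^{(i)}=Py^{(i)}$, with $y^{(i)}$ as in \eqref{eq:rem}. Impose the conditions
\begin{equation}\label{eq:cond}
x^{(i)}\in X_q\qquad\text{for }0\le i<J\text{ and all centers }q\in Q^{+3Jh}.
\end{equation}
These are at most $C\nu\rho$ linear conditions on $y$. It suffices to show that they imply $f_Q(y)\le\theta^2g_Q(y)$, because $\cG_Q$ has the largest dimension among subspaces with this property.

\emph{Step 1: the energy of one piece.} Let $Q'$ be a cube of color $i$ with $Q'^{+h}\subset Q^{+3Jh}$. Put $x=x^{(i-1)}$ and $S=Q'^{+(b_i+2H)}$. We claim that $v=Rx^S$ is admissible in the minimization that defines $v_{Q'}$. By (i), each $Rx_q$ is supported in $B(q,2H)$. There are three things to check.
\begin{itemize}
\item Centers outside $S$ contribute nothing on the core $Q'^{+b_i}$. So $v=Rx=\Gamma y^{(i-1)}$ there.
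\item The vector $v$ is supported in $S^{+2H}=Q'^{+b_{i-1}}$. This set meets no other core of color $i$, since $b_{i-1}+b_i<h$.
\item By Lemma \ref{lm:elim}, the vector $x$ vanishes on $D_{i-1}^{+(b_{i-1}-H)}=D_{i-1}^{+(b_i+3H)}$. By (ii), $x_q=0$ for all $q\in D_{i-1}^{+(b_i+2H)}$. So $v$ vanishes on $D_{i-1}^{+b_i}$.
\end{itemize}
The last two items show that $v$ vanishes outside the core and the collar, which proves the claim. Since $Pv=\Pi x^S$ and $S^{+H}\subset Q'^{+h}$, minimality and \eqref{eq:cut} give
\begin{equation}\label{eq:piece}
\|Pv_{Q'}\|_A\le C\nu\Lambda\|x^{(i-1)}\|_{Q'^{+h}} .
\end{equation}

\emph{Step 2: the local energy of a remainder.} Now let $S=Q^{+3mh}$ with $1\le m<J$. By \eqref{eq:rem},
\[
x^{(i)}=\Pi x^{(i-1)}-\sum_{Q'\text{ of color }i}Pv_{Q'} .
\]
Consider the splitting of $x=x^{(i-1)}$. The vector $\Pi x_q$ is supported in $B(q,3H)$, so it has no energy on $S$ unless $q\in S^{+4H}$. Thus \eqref{eq:cut}, applied to $S^{+4H}$, bounds $\|\Pi x\|_S$ by $C\nu\Lambda\|x\|_{S^{+5H}}$.

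The vector $Pv_{Q'}$ has no energy on $S$ unless $Q'^{+h}$ meets $S$. There are at most $C$ such cubes. Each satisfies $Q'^{+h}\subset S^{+3h}\subset Q^{+3Jh}$, so \eqref{eq:piece} applies to it. Hence
\begin{equation}\label{eq:remainder}
\|x^{(i)}\|_{Q^{+3mh}}\le C\nu\Lambda\|x^{(i-1)}\|_{Q^{+3(m+1)h}} .
\end{equation}

\emph{Step 3: conclusion.} Let $j$ be the color of $Q$. Then $PT_Qy=\Pi^{J-j}Pv_Q$. We use $\|\Pi\|_A\le2$, then \eqref{eq:piece} with $Q'=Q$, and then \eqref{eq:remainder} for $m=1,\dots,j-1$. Since $\nu\Lambda\ge1$, this gives
\[
\|PT_Qy\|_A\le C\nu\Lambda\|x^{(j-1)}\|_{Q^{+3h}}\le(C_3\nu\Lambda)^J\|Py\|_{Q^{+3Jh}}\le\theta\|Py\|_{\hat Q}.\qedhere
\]
\end{proof}

\subsubsection*{Computational complexity of the solver}

We count additions, subtractions, multiplications, divisions and comparisons of real numbers. For matrices of order $m$, pseudoinverses, rank factorizations and the reduction of a quadratic form to a weighted sum of squares take $\mathcal{O}(m^3)$ such operations. No eigenvalue iteration is needed. Below, $C'$ denotes constants that depend only on $d$, $\nu$, $c_0$ and $\gamma$.

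Let $m_l$ be the largest number of unknowns of level $l$ in a cluster of level $l$, or $1$ if there are none. Then $m_0\le\nu$. We always have $r_Q\le\dim Y_l(Q^{+h})\le Cm_l$. A cluster of level $l+1$ contains $(8k_l)^d$ cubes $Q$, so
\begin{equation}\label{eq:crude}
m_{l+1}\le Ck_l^dm_l .
\end{equation}
By \eqref{eq:par},
\begin{equation}\label{eq:growth}
16^{l(l-1)/2}\le H_l\le C^{l^2}.
\end{equation}
Thus $\Lambda(H_l)$ grows polynomially in $l$, whereas $\theta_l=2^l$. Lemma \ref{lm:rank} therefore applies from some level $l_0\le C'$ onward, and there it gives $m_{l+1}\le C'k_l^dH_l^\gamma$. Using \eqref{eq:crude} on the earlier levels, we get
\[
m_l\le C'k_l^dH_l^\gamma\qquad\text{for all }l\le L .
\]

Consider the setup on a level $l<L$. By induction, the unknowns of level $l$ lie within distance $H_l$ of $[0,N)^d$. Since $H_l<N$, at most $C(N/H_l)^d$ cubes $Q$ and clusters of level $l+1$ carry any data.

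For one cube $Q$, the elimination, the compression and the pseudoinverse in \eqref{eq:relax} involve only unknowns within distance $Ch$ of $Q$. They cost at most $Cm_l^3$ operations.

For the products in \eqref{eq:relax} and \eqref{eq:next}, group the unknowns by clusters of level $l+1$. By \eqref{eq:crude}, all blocks have order at most $Ck_l^dm_l$. All factors and partial products have reach $CH_{l+1}$, so they have at most $C$ nonzero blocks in each block row and column. Hence $Ck_l$ block products per cluster suffice.

The cost of level $l$ is therefore at most
\[
C(N/H_l)^d\,k_l^{3d+1}m_l^3\ \le\ C'n\,k_l^{6d+1}H_l^{3\gamma-d}.
\]
The same expression bounds the storage and the work of the solve phase on this level. By \eqref{eq:crude}, the bound for level $L-1$ also covers the top level. (If $L=0$, then $n\le\nu$.) Since $3\gamma<d$ and $k_l=16^lk_0$, the lower bound in \eqref{eq:growth} makes the sum over $l$ converge. Together with Theorem \ref{thm:conv}, this proves our main result.

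\begin{theorem}\label{thm:cost}
Assume ({\bf A1}) and ({\bf A2}). In exact arithmetic, the setup of the solver, its storage and one application of $A_\cH^{-1}$ each cost at most $C'n$, where $C'$ depends only on $d$, $\nu$, $c_0$ and $\gamma$. For $0<\epsilon\le1/2$, the system \eqref{eq:Axb} is solved to relative error $\epsilon$ in the energy norm with $\mathcal{O}(n\log(1/\epsilon))$ operations. The algorithm uses only the element matrices and the positions.
\end{theorem}

\section{Model problems}\label{sec:pde}

Consider shape-regular, quasi-uniform simplicial meshes of a fixed Lipschitz polytope in $\R^d$, $d=2,3$. We rescale so that the largest element has diameter $1$. The rescaled domain $\Omega$ lies in $[0,N)^d$, with $N$ comparable to its diameter. Elements are placed at their barycenters, and unknowns at the barycenters of the simplices to which they are attached. Then ({\bf A1}) holds. We identify a finite element function with its coefficient vector, which changes supports by a distance of at most $1$.

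In this section, $|v|_K$ is the $L^2$ norm on $K$. Constants may depend on the shape of the domain, on the mesh regularity and on a contrast bound $c_1\ge1$. If each $A_e$ is multiplied by a factor in $[1,c_1]$, the constant in (iii) grows by at most $\sqrt{c_1}$. We may therefore ignore such factors in the proofs.

To verify ({\bf A2}), let $\eta=\delta/c$, where $c$ is a large constant. If $\eta<1$, we take centers $q\in\delta\Z^d$, let $x_q$ be the restriction of $x$ to $q+[0,\delta)^d$, and let $X_q=\{x:x_q=0\}$. This space has bounded codimension.

If $\eta\ge1$, we take an auxiliary shape-regular mesh of $\Omega$ with element diameters between $\eta/C$ and $\eta$, obtained by refining a fixed triangulation. It need not be related to the given mesh. The centers $q$ are its vertices, and $\chi_q$ are its hat functions. Thus
\[
\sum_q\chi_q=1,\qquad\operatorname{supp}\chi_q\subset B(q,\eta),\qquad|\nabla\chi_q|\le C/\eta .
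\]
In each case below, we obtain (i)--(iii) with balls of radius $C\eta$, where $C$ does not depend on $c$. This proves ({\bf A2}) once $c$ and $\nu$ are large enough.

\subsection{Poisson equation with arbitrary jumps}

We use continuous piecewise linear functions that vanish on $\partial\Omega$, with element energies
\begin{equation}\label{eq:poisson}
\alpha_e|\nabla u|_e^2 .
\end{equation}
Suppose that $\Omega$ is divided into $m$ convex polytopes $\Omega_i$ resolved by the mesh, and that $\alpha_e/\alpha^{(i)}\in[1,c_1]$ on $\Omega_i$. The numbers $\alpha^{(i)}>0$ are arbitrary. The piecewise-constant coefficient of \cite{YPD} has this form.

Let $u_q$ be the nodal interpolant of $\chi_qu$. These functions sum to $u$ and satisfy (i) and (ii). On each element, $\chi_q$ differs from a constant by at most $C/\eta$, so the inverse inequality gives
\[
|\nabla u_q|_e\le|\nabla u|_e+C\eta^{-1}|u|_e .
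\]
Let $X_q$ consist of the functions with integral zero over each convex set $\Omega_i\cap B(q,2\eta)$. These are $m$ conditions. On a convex set, the Poincar\'e inequality for functions of mean zero holds with a constant bounded by the Euclidean diameter \cite{PW}. Applying it on each of these sets, multiplying the squares by $\alpha^{(i)}$ and summing over $i$ proves (iii).

\subsection{Definite Maxwell equations}

Let $d=3$. We use lowest order N\'ed\'elec elements with natural boundary conditions and element energies
\begin{equation}\label{eq:maxwell}
\alpha_e|\curl u|_e^2+\beta_e|u|_e^2,\qquad\alpha_e/\alpha,\ \beta_e/\beta\in[1,c_1].
\end{equation}
The numbers $\alpha,\beta>0$ are arbitrary. As $\beta/\alpha\to0$, all discrete gradients enter the near-kernel.

We use two published results. In both, $\tilde\tau$ denotes an element $\tau$ enlarged by a bounded number of layers of its own mesh.
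\begin{itemize}
\item Sch\"oberl \cite[Theorem 1]{Sch08}, applied to the auxiliary mesh. There is a linear map $\pi_\eta$ from $H(\curl;\Omega)$ to the N\'ed\'elec space of that mesh with the following property. For every $u$, there are $\varphi\in H^1(\Omega)$ and $\zeta\in H^1(\Omega)^3$ such that $u-\pi_\eta u=\nabla\varphi+\zeta$ and, on each auxiliary element $\tau$,
\[
\eta^{-1}|\varphi|_\tau+|\nabla\varphi|_\tau\le C|u|_{\tilde\tau},\qquad\eta^{-1}|\zeta|_\tau+|\nabla\zeta|_\tau\le C|\curl u|_{\tilde\tau}.
\]
\item Arnold and Guzm\'an \cite{AG}, applied to the given mesh. Assume that the union of the elements touching any given simplex is contractible. Then there are projections $\pi^1$ and $\pi^2$ from $L^2(\Omega)^3$ onto the N\'ed\'elec and Raviart--Thomas spaces, with $|\pi^iv|_e\le C|v|_{\tilde e}$ and $\curl\pi^1=\pi^2\curl$ on $H(\curl;\Omega)$.
\end{itemize}

For a finite element function $u$, define $u_q=\pi^1v_q$, where
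\[
v_q=\chi_qu+\varphi\nabla\chi_q=\nabla(\chi_q\varphi)+\chi_q\zeta+\chi_q\pi_\eta u .
\]
The first expression shows that $\sum_qv_q=u$, that $v_q$ is supported in $B(q,\eta)$, and that $|v_q|_\Omega\le C|u|_{\Omega\cap B(q,C\eta)}$. So the functions $u_q$ sum to $u$ and satisfy (i) and (ii). The second expression shows that $v_q\in H(\curl;\Omega)$.

Let $X_q$ consist of the functions $u$ for which $\pi_\eta u$ vanishes on the support of $\chi_q$. This is a bounded number of conditions. For $u\in X_q$,
\[
|\curl u_q|_\Omega=|\pi^2\curl(\chi_q\zeta)|_\Omega\le C|\curl u|_{\Omega\cap B(q,C\eta)} .
\]
The two terms of the energy are thus bounded separately, and (iii) holds uniformly in $\alpha$ and $\beta$.

\subsection{Nearly incompressible elasticity}

Let $\Omega$ be convex. We use continuous vector fields that are piecewise polynomial of degree $d$ and vanish on $\partial\Omega$. Let $\varepsilon(u)$ be the symmetric gradient, and let a bar denote the mean over each element. The element energies are
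\begin{equation}\label{eq:elastic}
\mu_e|\varepsilon(u)|_e^2+\lambda_e|\overline{\dv u}|_e^2,\qquad\mu_e/\mu,\ \lambda_e/\lambda\in[1,c_1],
\end{equation}
with arbitrary $\mu,\lambda>0$. For large $\lambda/\mu$, this is the penalty form of the Stokes problem with piecewise constant pressures.

We recall three standard facts. The first is the existence of a Fortin projection $\pi$ from $H_0^1(\Omega)^d$ onto the finite element space, obtained by correcting the Scott--Zhang interpolant with face bubbles \cite{SZ,BBF}. It enlarges supports by a bounded distance and satisfies
\[
\overline{\dv\pi v}=\overline{\dv v},\qquad|\nabla\pi v|_\Omega\le C|\nabla v|_\Omega .
\]
The other two concern the set $O_q$, the interior of $\Omega\cap B(q,2\eta)$. It is convex and contains a ball of radius $\eta/C$, so the following hold with uniform constants \cite{AD}. Every $f\in L^2(O_q)$ of mean zero is the divergence of some $w\in H_0^1(O_q)^d$ with $|\nabla w|_{O_q}\le C|f|_{O_q}$. Moreover, if $u$ and the skew part of $\nabla u$ have mean zero on $O_q$, then
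\begin{equation}\label{eq:korn}
\eta^{-1}|u|_{O_q}+|\nabla u|_{O_q}\le C|\varepsilon(u)|_{O_q}.
\end{equation}

Multiplication by $\chi_q$ creates divergence. We remove it by corrections that cancel in pairs, as in the Mayer--Vietoris argument. Put
\[
f_q=\dv(\chi_qu)-\bar\chi_q\dv u,\qquad f_{qq'}=\bar\chi_{q'}f_q-\bar\chi_qf_{q'} .
\]
Since $\sum_q\bar\chi_q=1$ and $\sum_qf_q=0$, we have $\sum_{q'}f_{qq'}=f_q$. The function $f_{qq'}=-f_{q'q}$ vanishes outside $O_q\cap O_{q'}$, and it is bounded pointwise by $C(\eta^{-1}|u|+|\nabla u|)$.

Order the centers. For $q<q'$, let $w_{qq'}\in H_0^1(O_q)^d$ be a field as above whose divergence is $f_{qq'}$ minus its mean over $O_q$. Set $w_{q'q}=-w_{qq'}$ and $w_{qq}=0$, and define
\[
u_q=\pi\Big(\chi_qu-\sum_{q'}w_{qq'}\Big).
\]
The corrections cancel in the sum over $q$, so $\sum_qu_q=u$. The field $u_q$ is supported in $B(q,C\eta)$, and it is zero if $u$ vanishes on $O_q$. This gives (i) and (ii).

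Define $X_q$ by the conditions needed for \eqref{eq:korn}, together with $\int f_{qq'}=0$ for all $q'$. Only a bounded number of these conditions are nontrivial. For $u\in X_q$, the argument of $\pi$ has divergence $\bar\chi_q\dv u$. Therefore
\[
\overline{\dv u_q}=\bar\chi_q\,\overline{\dv u},\qquad|\nabla u_q|_\Omega\le C\big(\eta^{-1}|u|_{O_q}+|\nabla u|_{O_q}\big)\le C|\varepsilon(u)|_{O_q}.
\]
Again the two terms of the energy are bounded separately, which proves (iii). We summarize the three cases.

\begin{theorem}\label{thm:pde}
Consider the problems \eqref{eq:poisson}, \eqref{eq:maxwell} and \eqref{eq:elastic}, under the assumptions on the domain, mesh, boundary conditions and coefficients stated for each in this section. Their matrices satisfy ({\bf A1}) and ({\bf A2}) with $\gamma=0$. The constants are independent of $n$ and of $\alpha^{(i)}$, $\alpha$, $\beta$, $\mu$ and $\lambda$; in the first problem they may depend on $m$. Hence, in exact arithmetic, the same algorithm solves all three problems to relative energy error $\epsilon\le1/2$ in $\mathcal{O}(n\log(1/\epsilon))$ operations, uniformly in these parameters.
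\end{theorem}

\section{Conclusion}

We constructed a hierarchical solver that determines from the element matrices what it has to preserve. Its convergence is guaranteed under ({\bf A1}) alone. Its cost is linear whenever the original matrix is locally splittable, even if the condition number is unbounded and the dimension of the near-kernel is proportional to $n$. No assumption is made about any matrix produced by the algorithm.

The result has limits. The constants are far too large for the parameters \eqref{eq:par} to be used in practice, and we have run no numerical tests. We have not analyzed rounding errors. Graded meshes and indefinite or nonsymmetric matrices are not covered. For strong anisotropy or many long high-contrast channels, we do not expect ({\bf A2}) to hold with uniform constants. In those cases the convergence guarantee remains valid, but we have no uniform bound on the cost.

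\appendix
\section{Detailed algorithms}

\begin{algorithm}[H]
\caption{Setup phase}\label{alg:setup}
\begin{algorithmic}
\State $\Gamma_0=I$, and $K_s=\sum_{e\in s}A_e$ for each unit cube $s$.
\For{$l=0,\dots,L-1$}
\State Assemble $A_l=\sum_sK_s$.
\For{each color $j=1,\dots,J$ and each cube $Q$ of side $h_l$ with that color}
\State Form the local matrix $T_Q$ from \eqref{eq:vQ} and \eqref{eq:rem}.
\State Compress it to $U_QW_Q$ with threshold $\theta_l$, as in \eqref{eq:compress}.
\EndFor
\State Form $M_l$ and $V_l$ from \eqref{eq:relax}, and the data of level $l+1$ from \eqref{eq:next}.
\EndFor
\State Assemble $A_L$ and compute $A_L^\dagger$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Solve phase: $A_\cH^{-1}b=\textsc{Solve}(0,b)$}\label{alg:solve}
\begin{algorithmic}
\Function{Solve}{$l,f$}
\If{$l=L$} \Return $A_L^\dagger f$ \EndIf
\State $y=0$
\State Repeat $k_l$ times: $y\leftarrow y+M_l(f-A_ly)$
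\State $y\leftarrow y+V_l\,\textsc{Solve}\big(l+1,V_l^T(f-A_ly)\big)$
\State Repeat $k_l$ times: $y\leftarrow y+M_l(f-A_ly)$
\State \Return $y$
\EndFunction
\end{algorithmic}
\end{algorithm}

\end{document}
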